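# A SELF-SCALING BFGS ALGORITHM THAT CONVERGES LINEARLY ON CONVEX POLYNOMIALS AND NORMS

Claude

*Autonomous unpublished manuscript*

### With Local Results for Other Nonsmooth Minima

A closed-form scaling factor is proposed for the BFGS case of the Oren–Luenberger update. With any line search satisfying the weak Wolfe conditions, the error after $N$ iterations is shown to be at most $C\exp(-N/Q)$ on several classes of convex functions of $n$ variables. For every convex polynomial of degree $d$ that is bounded below, $Q=O(n+d^4)$. For every norm, $Q=O(n)$. Both results hold for any starting point and any positive definite initial matrix. The implied constants depend only on the line-search parameters, and the conditioning of the problem affects only $C$. Linear convergence is also proved from starting points near a sharp minimum of any convex function, and near the minimum of a maximum of strongly convex $C^2$ functions whose active gradients are affinely independent. All bounds count iterations in exact arithmetic.

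## 1. Introduction

Oren and Luenberger [14] proposed multiplying the inverse Hessian approximation by a scalar before each update, and justified the idea for quadratic functions. Oren's experiments [13] showed its largest benefit on the quartic $(x'Ax)^2$, whose Hessian vanishes at the minimum. He also singled out penalty functions, whose Hessians have very large eigenvalues, as a difficulty, and asked for criteria for selecting the parameters. The question behind these remarks is whether one scalar per iteration can keep a variable metric algorithm fast when the curvature tends to zero or to infinity.

The existing theory covers little of this situation. Powell [15] proved convergence of the unscaled BFGS method on smooth convex functions. Nocedal and Yuan [12] and Al-Baali [1] proved convergence for self-scaling versions. Explicit linear rates for BFGS are known under strong convexity [7], self-concordance [8] or a Polyak–Łojasiewicz inequality [4], none of which holds for Oren's quartic. For powers of a quadratic form, a linear rate is known when the method starts from the exact Hessian [9].

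For nonsmooth functions, Lewis and Overton [10] observed linear convergence in many experiments. They proved it for the Euclidean norm in two variables with exact line search. Guo and Lewis [5] and Xie [18] give conditions for convergence. Unscaled BFGS can also fail on nonsmooth convex functions [18], or have an arbitrarily poor linear rate [20]. Linear or nearly linear rates for structured nonsmooth problems have been obtained with methods of other types [3], [19].

We study the following algorithm. Throughout, $f:E^n\to E^1$ is convex and has a minimizer $x^*$, primes denote transposes, and $0<c_1<c_2<1$ are fixed.

**Algorithm 1.** Choose any $x_0$ and any positive definite $D_0$, and set $i=0$.

*Step 1.* Take a subgradient $g_i\in\partial f(x_i)$. Stop if $g_i=0$. Otherwise set $d_i=-D_ig_i$.

*Step 2.* Find $\alpha_i>0$ and $\bar g_i\in\partial f(x_{i+1})$, where $p_i=\alpha_id_i$ and $x_{i+1}=x_i+p_i$, such that

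$$f(x_{i+1})\le f(x_i)+c_1g_i'p_i,\qquad \bar g_i'p_i\ge c_2g_i'p_i. \tag{1}$$

Set $q_i=\bar g_i-g_i$.

*Step 3.* Omitting the first term when $i=0$, set

$$\gamma_i=\frac{p_i'q_i}{p_{i-1}'q_{i-1}}+\frac1n\,\frac{p_i'D_i^{-1}p_i}{p_i'q_i}. \tag{2}$$

*Step 4.* Set

$$D_{i+1}=\gamma_i\Big(I-\frac{p_iq_i'}{p_i'q_i}\Big)D_i\Big(I-\frac{q_ip_i'}{p_i'q_i}\Big)+\frac{p_ip_i'}{p_i'q_i}, \tag{3}$$

increase $i$ by one and go to Step 1.

Formula (3) is the update of [13] with $\theta=1$, and only (2) is new. The second term of (2) is Oren's factor $\gamma^1$ divided by $n$. It needs no inversion, because $p_i'D_i^{-1}p_i=-\alpha_ig_i'p_i$. An iteration therefore costs one line search and $O(n^2)$ operations. Where $f$ is differentiable, $\bar g_i=g_{i+1}=\nabla f(x_{i+1})$.

Step 2 can always be completed if $g_i$ minimizes $g'D_ig$ over $\partial f(x_i)$, which is automatic at points of differentiability. In that case $g_i'd_i<0$ is the directional derivative along $d_i$. The largest step satisfying the first inequality in (1) is then positive and satisfies it with equality, and convexity gives the second inequality. Our results apply to every *run*, that is, every finite or infinite sequence that obeys Steps 1–4, however the subgradients and steps are chosen.

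We write $e(x)=f(x)-f(x^*)$, $e_i=e(x_i)$ and $\sigma=1-c_2$. Let $\chi$ be the condition number of $D_0$. Let $G$ be the supremum of the Euclidean norms of the subgradients on the level set $\{e\le e_0\}$. We assume $G<\infty$, as is the case when this set is bounded. Our main estimates have the form

$$e_N\le C_0\exp(-N/Q),\qquad C_0=16\sqrt{n\chi}\;G\,|x_0-x^*|/\sigma. \tag{4}$$

The principal results are as follows.

1. For every convex polynomial of degree $d$ that is bounded below, (4) holds with $Q=8n+64d^4/(c_1\sigma)^2$.

2. If $e(x)$ is any norm of $x-x^*$, then (4) holds with $Q=8n+4/(c_1\sigma)^2$.

3. If $x^*$ is a sharp minimum and $x_0$ is close enough to it, then (4) holds with $Q=8n+8/(c_1\sigma)^2$.

4. For strongly convex minimax and exact penalty functions with $C^2$ data and independent active gradients, convergence is linear when $x_0$ is close enough to $x^*$. Here $Q$ depends on $f$, but not on $D_0$.

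To our knowledge, none of these four properties has previously been established for a quasi-Newton method.

## 2. Properties of the Scaling Factor

Put $\delta_i=e_i-e_{i+1}>0$ and $\beta_i=-g_i'p_i-\delta_i$. By convexity and (1),

$$0\le\beta_i\le(1/c_1-1)\delta_i,\qquad p_i'q_i\ge\sigma|g_i'p_i|>0. \tag{5}$$

The purpose of (2) becomes clear when the accumulated scaling is divided out. Define

$$\Gamma_0=\lambda_{\min}(D_0),\qquad \Gamma_{i+1}=\gamma_i\Gamma_i,\qquad B_i=\Gamma_iD_i^{-1},\qquad \mu_i=\Gamma_{i+1}/p_i'q_i,\qquad \mu_{-1}=0.$$

The eigenvalues of $B_0$ lie in $[1/\chi,1]$.

**PROPOSITION 1.** *The matrices $B_i$ are positive definite, and*

$$B_{i+1}=P_i+\mu_iq_iq_i',\qquad\text{where } P_i=B_i-\frac{B_ip_ip_i'B_i}{p_i'B_ip_i}, \tag{6}$$

$$\mu_i=\mu_{i-1}+\frac{p_i'B_ip_i}{n(p_i'q_i)^2}, \tag{7}$$

$$\frac{\det B_{i+1}}{\det B_i}=\frac{\mu_i}{n(\mu_i-\mu_{i-1})}. \tag{8}$$

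**PROOF.** Formula (3) is the BFGS update of $\gamma_iD_i$. It preserves positive definiteness, since $\gamma_i>0$ and $p_i'q_i>0$. Its standard inverse form is

$$D_{i+1}^{-1}=P_i/\Gamma_{i+1}+q_iq_i'/p_i'q_i,$$

which gives (6). Multiplying (2) by $\Gamma_i/p_i'q_i$ gives (7).

Formula (6) is itself the BFGS update of $B_i$ for the pair $p_i$ and $y=\mu_i(p_i'q_i)q_i$. Such an update multiplies the determinant by $y'p_i/p_i'B_ip_i$. Together with (7) this gives (8). ∎

Note that $0\preceq P_i\preceq B_i$ and $P_ip_i=0$. It follows from (6) and (7) that the possible sequences of iterates do not change when $f$ or $D_0$ is multiplied by a positive constant. The algorithm is also invariant under affine changes of variables, if $D_0$ is transformed accordingly.

Changing the weight of $q_iq_i'$ is a familiar way to describe scaling; see, for example, [2]. What matters in (7) is that the weights increase. If they increase slowly, then (8) makes the determinant grow quickly, which in turn requires large weights. The next proposition makes this precise. The comparison of a determinant with a bound on the matrix follows Powell [15].

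**PROPOSITION 2.** *Let $S_i=1+4G^2\sum_{j<i}\mu_j$. Then $B_i\preceq S_iI$, and for every $N\ge1$*

$$S_N\ge\frac{1}{2n\chi}\exp\Big(\frac N{2n}\Big). \tag{9}$$

**PROOF.** The first assertion follows from (6) and $|q_i|\le2G$.

For $i\ge1$ let $t_i=\log(\mu_i/\mu_{i-1})>0$. Since $1-\mu_{i-1}/\mu_i\le t_i$, the logarithm of the ratio (8) is at least $-\log(nt_i)\ge1-nt_i$. For $i=0$ the ratio is $1/n$. Summing,

$$n\log S_N\ge\log\det B_N\ge-n\log\chi-\log n+N-1-n\log(\mu_{N-1}/\mu_0).$$

By (7) and the Schwarz inequality, $\mu_0\ge1/(4n\chi G^2)$. Hence $\mu_{N-1}/\mu_0\le n\chi S_N$, and

$$N\le2n\log(\chi S_N)+(n+1)\log n+1\le2n\log(2n\chi S_N).\qquad∎$$

## 3. A General Estimate of the Convergence Rate

We now show that the weights can grow this quickly only if the error decreases. The argument uses comparison vectors $w_i$, which the algorithm never computes. In most of our applications $w_i=x_i-x^*$.

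**THEOREM 1.** *Let $w_i$ be vectors, let $\lambda_i$ be scalars, and put $r_i=w_{i+1}-w_i-\lambda_ip_i$. For constants $M,K\ge0$ consider the conditions*

$$g_i'w_i\ge e_i, \tag{10}$$

$$(q_i'w_{i+1})^2\le Me_i\delta_i+\sigma^2e_i^2/16, \tag{11}$$

$$G^2|r_i|^2\le Ke_i\delta_i, \tag{12}$$

*and define*

$$Q=8n+4(M+576n^2K)/\sigma^2. \tag{13}$$

(a) *If (10)–(12) hold for $0\le i<N$, where $N\ge1$, then $e_N\le C\exp(-N/Q)$ with $C=16\sqrt{n\chi}\,G|w_0|/\sigma$.*

(b) *If the run is infinite and (10)–(12) hold for all large $i$, then $e_N\le C\exp(-N/Q)$ for all $N$, with a constant $C$ that depends on the run.*

**PROOF.** Define

$$Y_i=w_i'B_iw_i+\sigma^2e_i^2\Big(n\mu_{i-1}+\frac{S_i}{64G^2}\Big).$$

Consider an iteration at which (10)–(12) hold. The vector $B_ip_i$ is a multiple of $g_i$. Therefore, by (7), (5) and (10),

$$\frac{(w_i'B_ip_i)^2}{p_i'B_ip_i}=(g_i'w_i)^2\,\frac{p_i'B_ip_i}{(g_i'p_i)^2}\ge n\sigma^2e_i^2(\mu_i-\mu_{i-1}).$$

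Thus the term removed from $B_i$ in (6) pays for the increase of the weight:

$$X_i:=w_i'P_iw_i+\sigma^2e_i^2\Big(n\mu_i+\frac{S_i}{64G^2}\Big)\le Y_i. \tag{14}$$

All terms of $X_i$ are nonnegative, so

$$w_i'P_iw_i\le Y_i,\qquad \mu_i\le\frac{Y_i}{n\sigma^2e_i^2},\qquad S_i\le\frac{64G^2Y_i}{\sigma^2e_i^2}. \tag{15}$$

Since $P_ip_i=0$ and $0\preceq P_i\preceq S_iI$,

$$w_{i+1}'P_iw_{i+1}=(w_i+r_i)'P_i(w_i+r_i)\le\Big(1+\frac1{8n}\Big)w_i'P_iw_i+9nS_i|r_i|^2.$$

Using (6), $e_{i+1}\le e_i$ and $S_{i+1}=S_i+4G^2\mu_i$, we obtain

$$Y_{i+1}\le X_i+\frac{w_i'P_iw_i}{8n}+9nS_i|r_i|^2+\mu_i(q_i'w_{i+1})^2+\frac{\sigma^2e_i^2\mu_i}{16}.$$

Substituting (11), (12), (14) and (15) gives

$$Y_{i+1}\le\Big(1+\frac1{4n}+\nu\frac{\delta_i}{e_i}\Big)Y_i,\qquad \nu=\frac{M/n+576nK}{\sigma^2}. \tag{16}$$

To prove (a) we may assume $e_N>0$. Since $\delta_i/e_i\le\log(e_i/e_{i+1})$, inequality (16) bounds $Y_N$ from above. Proposition 2 bounds it from below. Together they give

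$$\frac{\sigma^2e_N^2}{128n\chi G^2}\exp\Big(\frac N{2n}\Big)\le Y_N\le Y_0\exp\Big(\frac N{4n}\Big)\Big(\frac{e_0}{e_N}\Big)^{\nu}. \tag{17}$$

By (10), $e_0\le G|w_0|$. Hence $Y_0\le2|w_0|^2$ and $e_0\le C$. It follows from (17) that

$$\exp\Big(\frac N{4n}\Big)\le\Big(\frac C{e_N}\Big)^{2+\nu}.$$

This is (a), because $Q=4n(2+\nu)$.

For (b), apply (16) from an index $i_0$ beyond which the conditions hold. Then (17) holds for $N>i_0$ with $Y_{i_0}$ in place of $Y_0$, and the same conclusion follows for a sufficiently large $C$. ∎

For $w_i=x_i-x^*$ and $\lambda_i=1$, condition (10) follows from convexity, $r_i=0$, and the constant in (a) is $C_0$. With this choice we take $K=0$, and only (11) has to be checked.

## 4. Functions That Are Regular Along Rays

In this section $w_i=x_i-x^*$. We show that (11) follows from the behavior of $f$ on the individual rays from $x^*$. Curvature and kinks across these rays play no part. Write

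$$\omega(x,v)=f(x+v)+f(x-v)-2f(x).$$

**PROPOSITION 3.** *For every vector $v$,*

$$|q_i'v|\le\beta_i+\omega(x_{i+1},v). \tag{18}$$

**PROOF.** The subgradient inequalities at $x_i$ and $x_{i+1}$ give

$$f(x_{i+1}-v)\ge f(x_{i+1})-\beta_i-g_i'v,\qquad f(x_{i+1}+v)\ge f(x_{i+1})+\bar g_i'v.$$

Add them, and repeat with $-v$ in place of $v$. ∎

**DEFINITION 1.** A number $\rho\ge1$ is a *ray constant* of $f$ on a set if every $x$ in the set satisfies

$$\omega\big(x,t(x-x^*)\big)\le\rho t^2e(x)\qquad\text{for }0\le t\le\rho^{-1/2}. \tag{19}$$

This number is unchanged by affine changes of variables and by scaling of $f$.

**THEOREM 2.** *If $\rho$ is a ray constant of $f$ on $\{e\le e_0\}$, then every run satisfies (4) with*

$$Q=8n+4\rho/(c_1\sigma)^2.$$

**PROOF.** Apply (18) with $v=tw_{i+1}$ and $t=\sqrt{\delta_i/(\rho e_i)}\le\rho^{-1/2}$. By (5) and (19),

$$|q_i'w_{i+1}|\le(1/c_1-1)\delta_i/t+\rho te_i=\sqrt{\rho e_i\delta_i}\,/c_1.$$

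Thus (11) holds with $M=\rho/c_1^2$, and Theorem 1(a) applies. ∎

**PROPOSITION 4.** *The number $16d^4$ is a ray constant of $f$*

(a) *on all of $E^n$, if the restriction of $f$ to each ray from $x^*$ is a polynomial of degree at most $d$, where $d\ge1$;*

(b) *on a neighborhood of $x^*$, if $d\ge2$ and, near $x^*$, $f\in C^d$ and $e(x)\ge s|x-x^*|^d$ for some $s>0$.*

**PROOF.** Let $u(t)=e(x^*+t(x-x^*))$. This function is nonnegative and nondecreasing for $t\ge0$. In both cases $u=\pi+R$ on $[0,2]$, where $\pi$ is a polynomial of degree at most $d$ and

$$|R|,\ |\dot R|,\ |\ddot R|\le u(1)/3.$$

In case (a), $R=0$. In case (b), $\pi$ is the Taylor polynomial at $0$, and the three quantities are $o(|x-x^*|^d)$ uniformly on $[0,2]$.

We use Markov's inequality in the following form. On an interval of length at least one, the derivative of a polynomial of degree at most $d$ is bounded in modulus by $d^2$ times the oscillation of the polynomial.

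Let $J=[0,1+1/(4d^2)]$, and let $A\ge u(1)$ be the value of $u$ at the right end of $J$. The oscillation of $\pi$ on $J$ is at most $5A/3$. Hence $|\dot\pi|\le5d^2A/3$ and $\dot u\le2d^2A$ on $J$. Integrating from $1$ gives $A\le u(1)+A/2$, so $A\le2u(1)$.

The oscillation of $\dot\pi$ is therefore at most $20d^2u(1)/3$. A second use of Markov's inequality gives $\ddot u\le7d^4u(1)$ on $J$. This implies (19) with $\rho=16d^4$. ∎

**COROLLARY 1.** *For any $x_0$ and $D_0$, every run satisfies (4)*

(a) *with $Q=8n+64d^4/(c_1\sigma)^2$, if $f$ is a convex polynomial of degree $d$ that is bounded below;*

(b) *with $Q=8n+4/(c_1\sigma)^2$, if $e(x^*+v)$ is positively homogeneous of degree one in $v$, and in particular if it is a norm.*

**PROOF.** (a) Along a direction of recession, $f$ is a nonincreasing polynomial that is bounded below, and is therefore constant. These directions thus form a subspace along which $f$ is constant, and $f$ has bounded level sets on its orthogonal complement. Hence $x^*$ exists and $G<\infty$. Now use Proposition 4(a) and Theorem 2.

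(b) The function is Lipschitz continuous, and the left side of (19) vanishes for $t\le1$. Thus $\rho=1$ is a ray constant. ∎

Proposition 4(a) also covers the sum of a convex polynomial and a seminorm of $x-x^*$, when $x^*$ minimizes the sum. Examples are $\xi_1^2+|\xi_2|$ and $\sqrt{x'A_1x}+x'A_2x$ with $A_1,A_2$ positive semidefinite.

For differentiable functions, a ray constant is needed only near the minimum.

**THEOREM 3.** *Let $f$ be continuously differentiable and have bounded level sets. Then $e_i\to0$ in every infinite run. If $f$ also satisfies the hypothesis of Proposition 4(b), then $e_N\le C\exp(-N/Q)$, where $Q=8n+64d^4/(c_1\sigma)^2$ and $C$ depends on the run.*

**PROOF.** The $\delta_i$ are summable, so $\beta_i\to0$. By (18), for every $t>0$,

$$\limsup_i|q_i'w_{i+1}|\le\sup_{e(x)\le e_0}\omega\big(x,t(x-x^*)\big)/t.$$

The right side tends to zero with $t$, because $\nabla f$ is uniformly continuous on bounded sets. Hence $q_i'w_{i+1}\to0$. If $e_i$ had a positive limit, (11) would hold with $M=0$ for all large $i$. Theorem 1(b) would then give $e_i\to0$, a contradiction.

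Under the additional hypothesis the minimizer is unique, so $x_i\to x^*$. The proof of Theorem 2 then gives (11) with $M=16d^4/c_1^2$ for all large $i$, and Theorem 1(b) applies again. ∎

The first assertion does not require a Lipschitz gradient. By the Łojasiewicz growth inequality, the second applies, for some $d$, to every analytic convex function with a unique minimizer.

## 5. Other Nonsmooth Functions

If a ray from $x^*$ crosses a kink at which its slope jumps, there is no ray constant. We treat two situations in which Theorem 1 still applies. The first uses the allowance $\sigma^2e_i^2/16$ in (11) and needs no structure beyond convexity and sharpness.

**THEOREM 4.** *Suppose the minimum is sharp, that is, $e(x)\ge s|x-x^*|$ for some $s>0$. Then there is an $\bar e>0$, depending only on $f$ and $c_2$, such that every run with $e_0\le\bar e$ satisfies (4) with $Q=8n+8/(c_1\sigma)^2$.*

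**PROOF.** Let $h(v)$ be the directional derivative of $f$ at $x^*$ along $v$. Since $f$ is convex and finite, $e(x^*+v)=h(v)+o(|v|)$. For $x=x^*+v$ and $g\in\partial f(x)$, convexity gives

$$0\le g'v-e(x)\le e(x^*+2v)-2e(x)=o(|v|).$$

By sharpness we can choose $\bar e$ so that $0\le g'v-e(x)\le\sigma e(x)/6$ whenever $e(x)\le\bar e$.

With $w_i=x_i-x^*$ we have the identity

$$q_i'w_{i+1}=(\bar g_i'w_{i+1}-e_{i+1})-(g_i'w_i-e_i)+\beta_i.$$

Hence $|q_i'w_{i+1}|\le\sigma e_i/6+\delta_i/c_1$. Squaring and using $\delta_i\le e_i$ gives (11) with $M=2/c_1^2$. ∎

In the second situation the minimum lies in a curved valley, along which $f$ is smooth and across which it is not. We then choose comparison vectors that follow the valley. The representation (20) is the decomposable form studied by Shapiro [16].

**THEOREM 5.** *Let $f$ be strongly convex, and suppose that near $x^*$*

$$f(x)=\varphi(x)+h(a(x)). \tag{20}$$

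*Here $\varphi$ and $a:E^n\to E^k$ are of class $C^2$, $a(x^*)=0$, and the Jacobian of $a$ at $x^*$ has rank $k$. The function $h$ is finite, convex and positively homogeneous of degree one. Then there are $\bar e>0$ and $Q$, depending only on $f,c_1,c_2$, such that every run with $e_0\le\bar e$ satisfies*

$$e_N\le3C_0\exp(-N/Q).$$

**PROOF.** Append $n-k$ linear functions of $x-x^*$ to $a$, so as to obtain a local $C^2$ change of variables $z=\Phi(x)$ with $\Phi(x^*)=0$. In these variables the error is

$$F(z)=\tilde\varphi(z)+\tilde h(z),$$

where $\tilde\varphi\in C^2$, $\tilde\varphi(0)=0$, and $\tilde h$ is positively homogeneous of degree one. Let $J(x)$ be the Jacobian of $\Phi$, and define

$$w(x)=2J(x)^{-1}\Phi(x),\qquad \psi(x)=\nabla\tilde\varphi(z)'z-\tilde\varphi(z).$$

Both are of class $C^1$. Differentiation shows that

$$\text{the Jacobian of }w\text{ is }2I+O(|x-x^*|),\qquad \nabla\psi(x)=O(|x-x^*|). \tag{21}$$

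We check (10)–(12) for $w_i=w(x_i)$ and $\lambda_i=2$.

The curve $t\mapsto\Phi^{-1}((1+2t)z)$ passes through $x$ with velocity $w(x)$. Along it, $f$ is differentiable at $t=0$ with derivative $2\nabla\tilde\varphi(z)'z+2\tilde h(z)$. Since $f$ is locally Lipschitz, its directional derivatives along $w(x)$ and $-w(x)$ are this number and its negative. Therefore

$$g'w(x)=2e(x)+2\psi(x)\qquad\text{for every }g\in\partial f(x). \tag{22}$$

By Taylor's formula, $\psi(x)=\frac12z'\nabla^2\tilde\varphi(0)z+o(|z|^2)$, and so

$$F(3z)-3F(z)=\tilde\varphi(3z)-3\tilde\varphi(z)=6\psi(x)+o(|z|^2).$$

With (22) this gives

$$g'w(x)-e(x)=F(3z)/3+o(|z|^2).$$

Strong convexity bounds $F(3z)$ below by a positive multiple of $|z|^2$. Hence (10) holds if $\bar e$ is small enough.

Strong convexity also gives $|x-x^*|^2=O(e_i)$ on the segment from $x_i$ to $x_{i+1}$, and $|p_i|^2=O(\beta_i)=O(\delta_i)$. Integrating (21) along this segment yields

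$$|r_i|+|\psi(x_{i+1})-\psi(x_i)|=O\big(\sqrt{e_i\delta_i}\,\big).$$

This proves (12), since $G$ is at most the bound for the subgradients on $\{e\le\bar e\}$. Finally, by (22),

$$q_i'w_{i+1}=\bar g_i'w_{i+1}-g_i'(w_i+2p_i+r_i)=2\beta_i+2\big(\psi(x_{i+1})-\psi(x_i)\big)-g_i'r_i.$$

Each term on the right is $O(\sqrt{e_i\delta_i}\,)$, which proves (11).

All the implied constants depend only on $f$ and $c_1$. By (21), $|w_0|\le3|x_0-x^*|$ for small $\bar e$. Theorem 1(a) completes the proof. ∎

Two standard cases of Theorem 5 are the following. Neither requires strict complementarity.

(a) *Minimax functions.* Let $f$ be the maximum of finitely many strongly convex $C^2$ functions. Suppose those active at $x^*$, say $f_0,\dots,f_k$, have affinely independent gradients there. Take $\varphi=f_0$, $a_j=f_j-f_0$ and $h(a)=\max(0,a_1,\dots,a_k)$.

(b) *Exact penalty functions.* Let $f=f_0+\tau\sum_j\max(0,a_j)$ with $\tau>0$, where $f_0$ is strongly convex, the $a_j$ are convex, and all are of class $C^2$. Suppose the $a_j$ that vanish at $x^*$ have linearly independent gradients there. The remaining terms are smooth near $x^*$ and are included in $\varphi$.

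Theorems 4 and 5 restrict the starting point. The next result shows where a run from a distant starting point could be held up.

**THEOREM 6.** *If $f$ is strongly convex, every infinite run has a cluster point $\bar x$ such that the affine hull of $\partial f(\bar x)$ contains $0$.*

**PROOF.** If $e_i\to0$, take $\bar x=x^*$. Suppose that $e_i\to e_\infty>0$ and that no point of the compact set $\Omega$ of cluster points has the stated property.

For each $x\in\Omega$ there is then a vector $v$ with $g'v=1$ for all $g\in\partial f(x)$. By upper semicontinuity of $\partial f$, we have $|g'v-1|\le\sigma/20$ for all subgradients at nearby points. A smooth partition of unity combines finitely many of these vectors into a Lipschitz field $v(x)$ with

$$|g'v(x)-1|\le\sigma/20\qquad\text{for all }x\text{ near }\Omega\text{ and all }g\in\partial f(x).$$

Take $w_i=2e_\infty v(x_i)$ and $\lambda_i=0$. Then (10) holds for large $i$. Strong convexity gives $|r_i|^2=O(|p_i|^2)=O(\delta_i)$, which implies (12) because $e_i\ge e_\infty$. Moreover,

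$$|q_i'w_{i+1}|\le|\bar g_i'w_{i+1}-g_i'w_i|+G|r_i|\le\sigma e_\infty/5+o(1),$$

so (11) holds for large $i$. Theorem 1(b) gives $e_i\to0$, a contradiction. ∎

Thus, for strongly convex $f$, every infinite run converges to $x^*$ if $x^*$ is the only such point in the initial level set. If the hypothesis of Theorem 4 or Theorem 5 also holds, the convergence is linear by Theorem 1(b).

## 6. Discussion

The term proportional to $n$ in $Q$ cannot be reduced by more than a logarithmic factor. To see this, take the standard quadratic $f(x)=\frac12x'Ax-\xi_1$ (see [11]), where $\xi_1$ is the first coordinate and $A$ is tridiagonal with entries $-1,2,-1$. Let $x_0=0$ and $D_0=I$. By induction from (3), only the first $i$ coordinates of $x_i$ can be nonzero. Hence $e_{n-1}\ge1/(2n(n+1))$, while $C_0\le32n/\sigma$. Any $Q$ that is valid in (4) is therefore at least of order $n/\log n$.

For fixed degree and line-search parameters, Corollary 1 gives accuracy $\varepsilon$ in $O(n\log(C_0/\varepsilon))$ iterations. The best cutting plane methods need a comparable number of steps for all convex functions [6], so we claim no new bound on the complexity of the problems themselves. The contribution is that a rank-two secant update with an ordinary line search reaches this order.

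In the form (6), the algorithm resembles Shor's $r$-algorithm [17], which dilates the space along $q_i$. Here the dilation is accompanied by the BFGS subtraction along $B_ip_i$. That subtraction supplies both (14) and the relation $P_ip_i=0$.

The results have the following limits.

- They count iterations, and not the trial points within a line search.
- The factor (2) need not lie in the interval prescribed in [13]. We claim neither a monotone condition number on quadratics nor superlinear convergence.
- They do not explain the convergence in fewer than $n$ iterations seen in some experiments of [13].
- We do not prove global convergence for all nonsmooth convex functions.
- The constants have not been optimized and are large for small $c_1$. The algorithm has not been tested numerically.

## 7. Conclusions

With the scaling factor (2) and a weak Wolfe line search, the self-scaling BFGS algorithm has the following properties for every positive definite initial matrix.

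(1) It converges linearly from any starting point on convex polynomials that are bounded below and on norms. The rate depends only on the dimension, the degree and the line-search parameters.

(2) It converges in value on every continuously differentiable convex function with bounded level sets.

(3) It converges linearly from starting points near a sharp minimum of a convex function, and near the minimum of a strongly convex function of the form (20).

It remains open whether the factor can be modified so that these guarantees are kept and superlinear convergence at nonsingular minima is added. It is also open whether suitable factors exist for the other values of $\theta$ in the Oren–Luenberger family.

## References

1. Al-Baali, M., "Global and Superlinear Convergence of a Restricted Class of Self-Scaling Methods with Inexact Line Searches, for Convex Functions," *Comput. Optim. Appl.*, Vol. 9, pp. 191–203, 1998.
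2. Cheng, W. Y., and Li, D. H., "Spectral Scaling BFGS Method," *J. Optim. Theory Appl.*, Vol. 146, pp. 305–319, 2010.
3. Davis, D., and Jiang, L., "A Local Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth," arXiv:2205.00064, 2022.
4. Ding, L., Jin, Q., Yang, J., and Zhou, B., "On the Complexity of BFGS Method for Smooth Convex Optimization without Strong Convexity," arXiv:2608.16009, 2026.
5. Guo, J., and Lewis, A. S., "Nonsmooth Variants of Powell's BFGS Convergence Theorem," *SIAM J. Optim.*, Vol. 28, pp. 1301–1311, 2018.
6. Jiang, H., Lee, Y. T., Song, Z., and Wong, S. C., "An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications," arXiv:2004.04250, 2020.
7. Jin, Q., Jiang, R., and Mokhtari, A., "Non-Asymptotic Global Convergence Analysis of BFGS with the Armijo-Wolfe Line Search," *Advances in Neural Information Processing Systems*, Vol. 37, 2024.
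8. Jin, Q., and Mokhtari, A., "Affine-Invariant Global Non-Asymptotic Convergence Analysis of BFGS under Self-Concordance," arXiv:2507.00361, 2025.
9. Jin, Q., Ren, T., Ho, N., and Mokhtari, A., "Statistical and Computational Complexities of BFGS Quasi-Newton Method for Generalized Linear Models," arXiv:2206.00207, 2022.
10. Lewis, A. S., and Overton, M. L., "Nonsmooth Optimization via Quasi-Newton Methods," *Math. Programming*, Vol. 141, pp. 135–163, 2013.
11. Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
12. Nocedal, J., and Yuan, Y., "Analysis of a Self-Scaling Quasi-Newton Method," *Math. Programming*, Vol. 61, pp. 19–37, 1993.
13. Oren, S. S., "Self-Scaling Variable Metric (SSVM) Algorithms, Part II: Implementation and Experiments," *Management Science*, Vol. 20, pp. 863–874, 1974.
14. Oren, S. S., and Luenberger, D. G., "Self-Scaling Variable Metric (SSVM) Algorithms, Part I: Criteria and Sufficient Conditions for Scaling a Class of Algorithms," *Management Science*, Vol. 20, pp. 845–862, 1974.
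15. Powell, M. J. D., "Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches," *Nonlinear Programming*, SIAM-AMS Proceedings, Vol. 9, pp. 53–72, 1976.
16. Shapiro, A., "On a Class of Nonsmooth Composite Functions," *Math. Oper. Res.*, Vol. 28, pp. 677–692, 2003.
17. Shor, N. Z., *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.
18. Xie, Y., "BFGS on Convex Nonsmooth Functions: Convergence and Failure," arXiv:2611.39599, 2026.
19. Zhang, Z., and Sra, S., "Linearly Convergent Algorithms for Nonsmooth Problems with Unknown Smooth Regions," arXiv:2507.19465, 2025.
20. "Arbitrarily Slow Linear Convergence of Nonsmooth BFGS Despite Identical Local Variational Data," arXiv:2612.20730, 2026.
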